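\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Necessary and sufficient conditions for posterior consistency\\ in misspecified models for i.n.i.d.\ response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent, non-identically distributed (i.n.i.d.) responses and a misspecified likelihood indexed by a regression function. \citet{SR} proved that, for a compact class of functions and under moment conditions on the likelihood ratio, the posterior is sup-norm consistent for every prior supporting the target and every well spread design. We determine exactly when this conclusion holds, without compactness and without moments of the likelihood ratio. The criterion involves only the Kullback--Leibler divergences of those finite mixtures that the class can imitate by shattering many covariate values. We also find the exact worst-case exponential rate at which the posterior probability of a set decays. As an example, we obtain a sharp threshold for the roughness that Bayesian quantile regression can tolerate.
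\end{abstract}

\section{Introduction}
A regression likelihood is often chosen for the feature of the response that it targets, with no claim that it describes the data. The normal density is used to learn a conditional mean, and the asymmetric Laplace density to learn a conditional quantile. The response $Y_i$ at covariate value $x_i$ is then modelled by a density $f_{\theta(x_i)}$, and the function $\theta$ is given a prior $\Pi$ on a class $\Theta$. For this to be sensible, the posterior should concentrate around the function $\theta^*$ that minimizes the Kullback--Leibler (KL) divergence from the true laws.

\citet[Theorem 3.1]{SR} established this in the sup-norm; see also \citet[Section 6]{RSM}. Their conclusion holds for \emph{every} prior with $\theta^*$ in its support and \emph{every} design that visits each ball with positive lower frequency. In return, $\Theta$ must be compact in the sup-norm, and the expected likelihood ratios must be finite and continuous. The first requirement excludes monotone regression. The second excludes the normal likelihood when the errors have polynomial tails.

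In this note we remove both requirements and give a necessary and sufficient condition for the same conclusion (Theorem \ref{main}). If a class can choose its values freely from a set $S$ at many design points, then a prior on it can behave like a mixture of the densities $f_t$, $t\in S$, and this mixture may fit as well as $\theta^*$ or better. We show that there is no other obstruction. Thus shattering determines how much of the convex hull of the family has to be examined. The same idea gives the exact worst-case exponential rate (Theorem \ref{rate}). These results concern all priors and designs together; when the condition fails, a particular prior may still be consistent.

Earlier work mainly provides sufficient conditions. For i.i.d.\ data, \citet{Berk} uses integrable envelopes, \citet{KV} use covering numbers for testing, and \citet{DW} and \citet{RSM} use summability of prior masses or entropy bounds. \citet{Shalizi} allows dependent data and assumes uniform convergence of the log-likelihood on sieves with exponentially small complements. \citet{CB} apply his result to regression. \citet{GM} and \citet{SM} obtain rates when the likelihood is raised to a sufficiently small power, and \citet{SS} obtain rates in misspecified non-linear inverse problems. In the other direction, \citet{GL} and \citet{GO} give examples of inconsistency, and the latter attribute it to mixtures that fit better than any member of the model. Our theorem makes their explanation exact for i.n.i.d.\ regression. We do not know of an earlier characterization in this setting.

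Several ideas in the proofs are borrowed. We compare a set of densities with the KL projection on its convex hull, as in \citet{Li} and \citet{KV}. Our notion of shattering is a relative of fat-shattering \citep{KS} and of the independence tuples of \citet{KL}. The covering step is a dense case of the hypergraph container theorem of \citet{BMS} and \citet{ST}, for which we include a short proof. Building a bad prior from one component for each sample size follows \citet{BSW}.

Section \ref{seccompact} treats compact classes and removes the moment conditions. Section \ref{secgeneral} treats arbitrary classes. Each ends with an example, and the longer proofs are collected in Section \ref{secproofs}.

\section{The compact case}\label{seccompact}
Let $\X$ be a compact metric space, in which all balls are taken to be open. A \emph{design} is a non-random sequence $x_1,x_2,\ldots$ in $\X$. The responses are independent, $Y_i$ has density $p_{0x_i}$, and $E_x$ denotes expectation under $p_{0x}$. We write $P_0$ and $E$ for the joint law and its expectation. The specified family is $\{f_t:t\in T\}$, where $T=[-M,M]$ and $f_t(y)$ is jointly measurable. Let $\Theta$ be any set of continuous functions from $\X$ to $T$, with the sup-norm metric $d$ and its Borel sets, and fix $\theta^*\in\Theta$. Put
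\[
L_n(\theta)=\prod_{i=1}^n\frac{f_{\theta(x_i)}(Y_i)}{f_{\theta^*(x_i)}(Y_i)},\qquad
R_n(A)=\int_A L_n\,d\Pi,\qquad \Pi_n(A)=\frac{R_n(A)}{R_n(\Theta)} .
\]
Sup-norm consistency concerns the sets $U_\epsilon^c=\{\theta\in\Theta:d(\theta,\theta^*)>\epsilon\}$. The following is our only regularity assumption.

\begin{assumption}\label{reg}
For each $x$ there is a measurable function $h_x$, positive and finite a.s.\ under $p_{0x}$, such that the ratios $r_t=f_t/h_x$ satisfy:
\begin{itemize}
\item[(a)] $\omega(\delta):=\sup_x\sup_{|s-t|\le\delta}E_x|r_s-r_t|\to0$ as $\delta\to0$;
\item[(b)] there is an integrable random variable $Z\ge0$ that is stochastically larger than $|\log r_t(Y)|$, $Y\sim p_{0x}$, for all $x$ and $t$.
\end{itemize}
\end{assumption}

With $h_x=f_{\theta^*(x)}$, part (a) corresponds to Assumption 4 of \citet{RSM}. It is the freedom to choose $h_x$ that removes the moment conditions. For $\delta$ small enough that $\omega(\delta)<\infty$, set
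\[
a=\min\{1,\delta+\omega(\delta)^{1/2}\},\qquad \beta=E\log(1+ae^Z),\qquad \gamma(\delta)=\omega(\delta)/a+2\beta .
\]
By dominated convergence, $\gamma(\delta)\to0$ as $\delta\to0$.

For a finitely supported probability $\nu$ on $T$, let $f_\nu=\sum_t\nu(t)f_t$ and $r_\nu=f_\nu/h_x$. For a finite non-empty $S\subseteq T$ define
\[
K_x(\nu)=E_x\log\frac{f_{\theta^*(x)}}{f_\nu},\qquad D(x,S)=\min_{\nu(S)=1}K_x(\nu),
\]
and write $K_x(t)$ when $\nu$ is the point mass at $t$. So $D(x,S)$ is the excess KL divergence of the best mixture over $S$, and it can be negative. Lemma \ref{basic} shows that the minimum exists, that moving the atoms of $\nu$ by at most $\delta$ changes $K_x(\nu)$ by at most $\gamma(\delta)$, and that
\[
B:=\sup_{x,\nu}E_x\bigl|\log (f_{\theta^*(x)}/f_\nu)\bigr|<\infty .
\]

The next three assumptions are retained from \citet{SR}. The first implies $K_x(t)\ge0$ for all $x$ and $t$.

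\begin{assumption}\label{ident}
For every $\epsilon>0$, $\inf\{K_x(t):x\in\X,\ t\in T,\ |t-\theta^*(x)|\ge\epsilon\}>0$.
\end{assumption}
\begin{assumption}\label{supp}
$\Pi\{\theta:d(\theta,\theta^*)<\delta\}>0$ for every $\delta>0$.
\end{assumption}
\begin{assumption}\label{design}
$\liminf_n n^{-1}\#\{i\le n:x_i\in O\}>0$ for every ball $O\subseteq\X$.
\end{assumption}

The denominator is handled by the classical argument.

\begin{proposition}\label{denom}
Under Assumptions \ref{reg} and \ref{supp}, $\liminf_n n^{-1}\log R_n(\Theta)\ge0$ a.s.
\end{proposition}

For the numerator, fix a finite set $T_0\subseteq T$. A \emph{box} of length $n$ is a sequence $\bS=(S_1,\ldots,S_n)$ of non-empty subsets of $T_0$. Its divergence is $\bar D(\bS)=n^{-1}\sum_{i\le n}D(x_i,S_i)$. The box \emph{$\delta$-covers} $\theta$ if $\theta(x_i)$ is at distance at most $\delta$ from $S_i$ for each $i\le n$. A family of boxes $\delta$-covers $A$ if every $\theta\in A$ is $\delta$-covered by one of its members.

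\begin{proposition}\label{numer}
Suppose Assumption \ref{reg} holds. For each $n$, let $\B_n$ be a non-random family of boxes of length $n$ that $\delta$-covers the Borel set $A$. If $\log|\B_n|=o(n)$ and $\liminf_n\min_{\bS\in\B_n}\bar D(\bS)\ge c$, then for every prior
\[
\limsup_n n^{-1}\log R_n(A)\le-c+\gamma(\delta)\quad\text{a.s.}
\]
\end{proposition}

Both propositions are proved in Section \ref{secproofs}. They give the result for compact classes.

\begin{theorem}\label{compact}
If $\Theta$ is compact and Assumptions \ref{reg} to \ref{design} hold, then for every $\epsilon>0$ we have $\limsup_n n^{-1}\log\Pi_n(U_\epsilon^c)<0$ a.s.
\end{theorem}
\begin{proof}
By equicontinuity, there are finitely many balls such that each $\theta\in U_\epsilon^c$ satisfies $|\theta-\theta^*|\ge\epsilon/2$ throughout one of them. Assumptions \ref{ident} and \ref{design} then give $c>0$ such that, for all large $n$, $n^{-1}\sum_{i\le n}K_{x_i}(\theta(x_i))\ge c$ for every $\theta\in U_\epsilon^c$. Take $\delta$ with $2\gamma(\delta)<c$, a finite $\delta/2$-net $T_0$ of $T$, and a finite $\delta/2$-net of $U_\epsilon^c$. Rounding the values of a function in the latter net to $T_0$ gives a box of singletons with divergence at least $c-\gamma(\delta)$. These boxes $\delta$-cover $U_\epsilon^c$, so Propositions \ref{denom} and \ref{numer} apply.
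\end{proof}

\subsection{Example: Heavy tails and unbounded likelihoods.}
We verify Assumption \ref{reg} with three choices of $h_x$.

First, \citet{SR} assume that $E_x(f_t/f_{t'})^\alpha$ is finite and continuous in $(x,t,t')$ for each $\alpha\in[0,1]$. Lemma \ref{SRlemma} shows that Assumption \ref{reg} then holds with $h_x=f_0$. Hence Theorem \ref{compact} contains their Theorem 3.1.

Second, suppose $|\log f_s(y)-\log f_t(y)|\le G(y)|s-t|$, where one integrable variable is stochastically larger than $G(Y)$ under every $p_{0x}$. With $h_x=\sup_tf_t$ we have $r_t\le1$, $|r_s-r_t|\le G|s-t|$ and $|\log r_t|\le2MG$. This covers the asymmetric Laplace likelihood under any true law, and the normal likelihood with i.i.d.\ errors having only a first moment.

Third, let $f_t(y)=f(y-t)$ for an arbitrary Lebesgue density $f$, and let $Y_i=\theta^*(x_i)+\xi_i$ with i.i.d.\ errors of density $p$. Take $h_x=p_{0x}$. Then $E_x|r_s-r_t|\le\int|f_s-f_t|$, so (a) always holds. Part (b) holds if $\sup_{|u|\le2M}E|\log\{p(\xi)/f(\xi-u)\}|^{1+c}<\infty$ for some $c>0$. This is so when $f(y)\propto|y|^{-1/2}e^{-y^2}$ and $\xi$ has the Student $t_3$ law. In that case $K_x(\theta^*(x)+u)\ge u^2$, because $|\xi-u|$ is stochastically larger than $|\xi|$, so Assumption \ref{ident} holds too. Here $f_t/f_{t'}$ has no finite moment of positive order for $t\ne t'$, and $\sup_tf_t(y)=\infty$ for $|y|\le M$. Neither the moment conditions nor an envelope condition is available.

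\section{The non-compact case}\label{secgeneral}
From now on $\Theta$ is arbitrary. We study $\Pi_n(A)$ for a non-empty Borel set $A\subseteq\Theta$, the main case being $A=U_\epsilon^c$.

A \emph{cell} is a pair $(z,S)$, with $z\in\X$ and $S\subseteq T$ finite and non-empty. Its divergence is $D(z,S)$. Consider a list of cells $(z_1,S_1),\ldots,(z_N,S_N)$, with repetitions allowed. We say that $A$ \emph{$\delta$-shatters} the list if, for every choice of $t_1\in S_1,\ldots,t_N\in S_N$, there is $\theta\in A$ with
\[
|\theta(z_l)-t_l|\le\delta,\qquad l=1,\ldots,N .
\]
This property passes to sublists and to larger $\delta$. The list is \emph{$m$-spread} if every ball of radius $1/m$ contains $z_l$ for at least $m$ indices $l$.

The first assumption below says that $A$ cannot imitate, at many points, mixtures that are better than $\theta^*$. The second says that it cannot imitate, all over $\X$, mixtures that are nearly as good. Neither refers to a prior or a design, and each involves the law of only one observation at a time.

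\begin{assumption}\label{noover}
For every $\eta>0$ there is an integer $m$ such that $A$ does not $(1/m)$-shatter any list of $m$ cells whose divergences are all less than $-\eta$.
\end{assumption}
\begin{assumption}\label{sep}
There is an integer $m$ such that $A$ does not $(1/m)$-shatter any $m$-spread list of cells whose divergences are all less than $1/m$.
\end{assumption}

In both assumptions, $m$ may be replaced by any larger integer. The next proposition takes the place of compactness. It covers an arbitrary class by polynomially many boxes, in each of which most short sublists are shattered.

\begin{proposition}\label{cover}
Let $T_0$ be a $\delta$-net of $T$ with $q$ points, let $N\ge1$ and let $\zeta\in(0,1)$. There is $C=C(q,N,\zeta)$ such that, for all $n$ and $x_1,\ldots,x_n$, the set $A$ is $\delta$-covered by a family $\B_n$ of at most $(qn+1)^C$ boxes with the following property. For each $\bS\in\B_n$, fewer than $\zeta n^N$ tuples $(i_1,\ldots,i_N)\in\{1,\ldots,n\}^N$ give a list $(x_{i_l},S_{i_l})_{l\le N}$ that $A$ fails to $\delta$-shatter.
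\end{proposition}

Conversely, a shattered list carries a prior that does almost as well as the corresponding mixtures.

\begin{proposition}\label{lower}
Under Assumption \ref{reg}, for every $\zeta>0$ there is an integer $m(\zeta)$ with the following property. Let $n\ge m(\zeta)$, let $x_1,\ldots,x_n$ be arbitrary, let $I\subseteq\{1,\ldots,n\}$, and suppose that $A$ $(1/m(\zeta))$-shatters $(x_i,S_i)_{i\in I}$. Then there are a non-random, finitely supported probability $Q$ on $A$ and a random variable $\Xi\ge0$ such that
\[
\log\int L_n\,dQ\ge-\sum_{i\in I}D(x_i,S_i)-\Xi,\qquad E\,\Xi\le\zeta n+B(n-|I|).
\]
\end{proposition}

These propositions are proved in Section \ref{secproofs}. We can now state the main result.

\begin{theorem}\label{main}
Suppose Assumption \ref{reg} holds and $d(\theta^*,A)>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $A$ satisfies Assumptions \ref{noover} and \ref{sep}.
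\item[(ii)] For every prior satisfying Assumption \ref{supp} and every design satisfying Assumption \ref{design}, $\limsup_n n^{-1}\log\Pi_n(A)<0$ a.s.
\end{itemize}
If Assumption \ref{ident} holds and $\theta^*$ is not an isolated point of $\Theta$, they are also equivalent to
\begin{itemize}
\item[(iii)] For every such prior and design, $\Pi_n(A)\to0$ in $P_0$-probability.
\end{itemize}
In that case the posterior is a.s.\ sup-norm consistent for all such priors and designs if and only if every non-empty $U_\epsilon^c$ satisfies Assumptions \ref{noover} and \ref{sep}.
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). We show here that (i) implies (ii). The converse implications are proved in Section \ref{secproofs}.

Let $m_0$ be given by Assumption \ref{sep}. Cover $\X$ by balls $O_1,\ldots,O_k$ of radius $1/(2m_0)$, so that every ball of radius $1/m_0$ contains one of them. There is $\kappa\in(0,1]$ such that, for large $n$, each $O_j$ contains $x_i$ for at least $\kappa n$ indices $i\le n$. Put $\eta=\kappa/(4m_0)$ and $\alpha=\eta/(B+1)$. Let $m\ge m_0$ be given by Assumption \ref{noover} for this $\eta$, and take $\delta\le1/m$ with $\gamma(\delta)\le\eta$.

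Apply Proposition \ref{cover} with $N=km$ and $\zeta=\alpha^N$, and fix $\bS\in\B_n$. Given any $N$ sets of indices, each of size at least $\alpha n$, their product has at least $\zeta n^N$ elements. So we can pick one index from each set to form a $\delta$-shattered list. This has two consequences.

First, fewer than $\alpha n$ indices have $D(x_i,S_i)<-\eta$. Otherwise we could use this set of indices $N$ times and contradict Assumption \ref{noover}.

Second, for some $j$, fewer than $\alpha n$ indices have both $x_i\in O_j$ and $D(x_i,S_i)<1/m_0$. Otherwise we could use each of these $k$ sets $m$ times, and the resulting $m_0$-spread list would contradict Assumption \ref{sep}.

Since $D\ge-B$ always, for large $n$ every $\bS\in\B_n$ satisfies
\[
\bar D(\bS)\ge\frac{\kappa-\alpha}{m_0}-\eta-B\alpha\ge2\eta .
\]
Propositions \ref{denom} and \ref{numer} now give $\limsup_nn^{-1}\log\Pi_n(A)\le-\eta$ a.s.
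\end{proof}

If $E_x(f_t/f_{\theta^*(x)})\le1$ for all $x$ and $t$, as in well specified or convex models, then $D\ge0$ by Jensen's inequality and Assumption \ref{noover} holds for every class. The corollary below needs an inequality of this kind only at the scale on which the class can oscillate.

Say that $A$ has \emph{roughness at most $w$} if for every $b>0$ there is $m$ such that $A$ does not $(1/m)$-shatter any list of $m$ cells all having $\diam S>w+b$. A class whose fat-shattering dimension is finite at every scale has roughness $0$. Call $A$ \emph{thick} if there is $\rho>0$ such that each $\theta\in A$ satisfies $\theta-\theta^*\ge\rho$ throughout some ball of radius $\rho$, or $\theta-\theta^*\le-\rho$ throughout some such ball.

\begin{corollary}\label{rough}
Suppose Assumptions \ref{reg} and \ref{ident} hold and $A$ has roughness at most $w$. Suppose that for every $x$ and every closed interval $T'\subseteq T$ of length at most $w$, the point $s\in T'$ nearest to $\theta^*(x)$ satisfies
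\begin{equation}\label{local}
E_x(f_t/f_s)\le1\quad\text{for all }t\in T'.
\end{equation}
(For $w=0$ this is no restriction.) If $A$ is thick, then (i) and (ii) of Theorem \ref{main} hold. If the balls of $\X$ are connected, thickness is also necessary for (i).
\end{corollary}
\begin{proof}
Fix a small $b>0$ and let $m_1$ be given by the definition of roughness. Call a cell \emph{narrow} if $\diam S\le w+b$. A $(1/m_1)$-shattered list has fewer than $m_1$ entries that are not narrow. In a narrow cell, the points of $S$ can be moved by at most $b$ into an interval $T'\subseteq[\min S,\max S]$ of length at most $w$. By \eqref{local} and Jensen's inequality, $K_z(\nu)\ge K_z(s)$ for every $\nu$ carried by $T'$. Hence
\begin{equation}\label{narrow}
D(z,S)\ge K_z(s)-\gamma(b)\quad\text{for some }s\in[\min S,\max S].
\end{equation}
Taking $\gamma(b)\le\eta$ gives Assumption \ref{noover}.

Let $A$ be thick with constant $\rho$, and cover $\X$ by $k$ balls of radius $\rho/2$. By Assumption \ref{ident}, we can choose $b$ and then $m\ge\max\{m_1+2k,\,2/\rho\}$ so that $K_z(s)<\gamma(b)+1/m$ forces $|s-\theta^*(z)|<\rho/2$. Suppose $A$ $(1/m)$-shatters an $m$-spread list with divergences below $1/m$. In each of the $k$ balls pick two narrow entries, all $2k$ entries being distinct. Choose the value $\min S$ at one and $\max S$ at the other. By \eqref{narrow}, a matching $\theta\in A$ has $\theta-\theta^*<\rho$ somewhere in each ball, and $\theta-\theta^*>-\rho$ somewhere in each ball. Every ball of radius $\rho$ contains one of the $k$ balls, so this contradicts thickness. Thus Assumption \ref{sep} holds.

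Finally, suppose balls are connected and $A$ is not thick. For any $m$, some $\theta\in A$ has $|\theta(z)-\theta^*(z)|<1/(2m)$ at a point $z$ of each ball of radius $1/(2m)$. Take such a point from each ball of a finite cover and list the cell $(z,\{\theta^*(z)\})$ $m$ times. These cells have divergence $0$, so Assumption \ref{sep} fails.
\end{proof}

When the design has a limiting distribution $\mu$, the worst-case rate can be identified. Let $\Delta$ metrize weak convergence of probabilities on $\X$. Consider the lists of at least $m$ cells that are $(1/m)$-shattered by $A$ and whose points $z_l$ have empirical distribution within $\Delta$-distance $1/m$ of $\mu$. Such lists exist: use cells $(z,\{\theta(z)\})$ for one $\theta\in A$. Let $J_m$ be the infimum of their average divergences. The sequence $J_m$ is non-decreasing and bounded, and its limit $J_\mu(A)$ does not depend on the choice of $\Delta$.

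\begin{theorem}\label{rate}
Suppose Assumption \ref{reg} holds and $\theta^*\notin A$. For every prior satisfying Assumption \ref{supp} and every design whose empirical distributions converge weakly to $\mu$,
\[
\limsup_n n^{-1}\log\Pi_n(A)\le-\max\{J_\mu(A),0\}\quad\text{a.s.}
\]
For some such prior and design, equality holds a.s.
\end{theorem}

The proof is given in Section \ref{secproofs}.

\subsection{Example: Nearly monotone quantile regression.}
Let $\X=[0,1]$, $\tau\in(0,1)$ and $\rho_\tau(u)=u(\tau-1_{\{u\le0\}})$. Following \citet{YM}, take $f_t(y)=\tau(1-\tau)e^{-\rho_\tau(y-t)}$. Suppose $Y_i=\theta^*(x_i)+\xi_i$, where $\theta^*$ is continuous and non-decreasing. The errors are i.i.d., with $P(\xi\le0)=\tau$ and a density $p$ that is continuous and positive at $0$. Assumption \ref{reg} was verified above. Assumption \ref{ident} holds because $u\mapsto E[\rho_\tau(\xi-u)-\rho_\tau(\xi)]$ is convex with its only minimum at $0$.

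For $w\ge0$, let $\Theta_w$ consist of the continuous $\theta:[0,1]\to T$ with $\theta(x')\ge\theta(x)-w$ whenever $x\le x'$. None of these classes is compact. Fix $c\in(0,1/2)$ and $\epsilon$ with $w<\epsilon<M-\|\theta^*\|_\infty$, and let
\[
A=\Bigl\{\theta\in\Theta_w:\max_{c\le x\le1-c}|\theta(x)-\theta^*(x)|>\epsilon\Bigr\}.
\]
Define the continuous function $\psi(u)=Ee^{\rho_\tau(\xi)-\rho_\tau(\xi-u)}$ and the threshold
\[
w^*=\sup\{v\ge0:\psi\le1\text{ on }[-v,v]\}.
\]
We claim that \emph{$\Pi_n(A)\to0$ a.s.\ for all priors on $\Theta_w$ and designs satisfying Assumptions \ref{supp} and \ref{design} if and only if $w\le w^*$.}

Let $w\le w^*$. We check the hypotheses of Corollary \ref{rough}. Suppose $m$ cells of diameter greater than $w+b$ are $(1/m)$-shattered, and order them so that $z_1\le\cdots\le z_m$. Then
\[
\min S_{l+1}\ge\max S_l-w-2/m>\min S_l+b-2/m ,
\]
which is impossible in $[-M,M]$ for large $m$. So $A$ has roughness at most $w$. If $\theta-\theta^*>\epsilon$ at a point of $[c,1-c]$, then $\theta-\theta^*\ge(\epsilon-w)/2$ on an interval of fixed length to its right. Negative deviations extend to the left in the same way, so $A$ is thick. In \eqref{local}, $u=t-s$ and $v=s-\theta^*(x)$ satisfy $uv\ge0$. Convexity of $\rho_\tau$ therefore gives
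\[
E_x(f_t/f_s)=Ee^{\rho_\tau(\xi-v)-\rho_\tau(\xi-v-u)}\le\psi(u)\le1 .
\]

Now let $w>w^*$, and take $|u|\le w$ with $\psi(u)>1$. By Lemma \ref{basic}(c), the cell $(z,\{\theta^*(z),\theta^*(z)+u\})$ has negative divergence, and this divergence does not depend on $z$. Let $g_0$ be continuous and non-decreasing, equal to $0$ on $[0,c/2]$ and to $M-\|\theta^*\|_\infty$ on $[c,1]$. For every continuous $g$ with values in $[0,1]$ that vanishes on $[c/2,1]$, the function $\theta^*+g_0+ug$ lies in $A$. Hence $A$ shatters these cells at any number of distinct points of $(0,c/2)$. Assumption \ref{noover} fails, and so does (iii) of Theorem \ref{main}. This proves the claim.

In particular, monotone quantile regression ($w=0$) is always uniformly consistent on interior intervals. For $u>0$,
\[
\psi(u)=\tau e^{-(1-\tau)u}+(1-\tau)e^{\tau u}-\int_0^u\bigl(e^{\tau u}-e^{y-(1-\tau)u}\bigr)p(y)\,dy .
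\]
Together with the analogous formula for $u<0$, this gives $\psi(u)=1+\{\tau(1-\tau)-p(0)\}u^2/2+o(u^2)$. So $w^*=0$ if $p(0)<\tau(1-\tau)$, and $w^*>0$ if $p(0)>\tau(1-\tau)$. For median regression with standard Cauchy errors, $p(0)=1/\pi>1/4$ and $\psi(u)\ge e^{u/2}P(\xi>u)\to\infty$, so $0<w^*<\infty$. For $0<w\le w^*$ and large $M$, we thus obtain concentration although the class has infinite fat-shattering dimension at small scales and $f_{\theta^*(x)}$ is not the KL minimizer over the convex hull of the family.

\section{Details of proofs}\label{secproofs}
We use the following strong law \citep[Theorem 2.19]{HH}. If $X_1,X_2,\ldots$ are independent and $P(|X_i|>u)\le C\,P(Z'>u)$ for all $i$ and $u\ge0$, with $Z'\ge0$ integrable, then $n^{-1}\sum_{i\le n}(X_i-EX_i)\to0$ a.s. We begin with two lemmas on Assumption \ref{reg}.

\begin{lemma}\label{basic}
Suppose Assumption \ref{reg} holds.
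\begin{itemize}
\item[(a)] If $\nu'$ is obtained by moving each atom of $\nu$ by at most $\delta$, then $E_x|\log(f_\nu/f_{\nu'})|\le\gamma(\delta)$.
\item[(b)] The variables $\log(f_\nu/f_{\theta^*(x)})(Y)$, $Y\sim p_{0x}$, are uniformly integrable over all $x$ and $\nu$. Hence $B<\infty$, and there are constants $\chi_n\to0$ such that $E|\sum_i(X_i-EX_i)|\le n\chi_n$ for any collection of at most $n$ independent variables $X_i$ of this form.
\item[(c)] The minimum defining $D(x,S)$ is attained, and every minimizer $\nu$ satisfies $E_x(f_t/f_\nu)\le1$ for all $t\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The map $u\mapsto\log(1+a/u)$ is convex, so $E_x\log(1+a/r_\nu)\le\beta$ for every $\nu$. Also $E_x|r_\nu-r_{\nu'}|\le\omega(\delta)$. It remains to note that
\[
|\log r_\nu-\log r_{\nu'}|\le|r_\nu-r_{\nu'}|/a+\log(1+a/r_\nu)+\log(1+a/r_{\nu'}).
\]

(b) If $\nu'$ is carried by a fixed finite $\delta$-net $T_0$, then $|\log r_{\nu'}|\le\sum_{t\in T_0}|\log r_t|$, so these variables are uniformly integrable. By (a), each $\log r_\nu$ is within $\gamma(\delta)$ in $L_1$ of one of them. As $\delta$ is arbitrary, the first claim follows. Truncation at level $c$ gives $E|\sum_i(X_i-EX_i)|\le c\sqrt n+2n\sup_iE|X_i|1_{\{|X_i|>c\}}$, and we take $c=n^{1/4}$.

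(c) This is the usual projection inequality; compare \citet[Lemma 2.3]{KV}. By dominated convergence $K_x$ is continuous on the simplex over $S$, so a minimizer $\nu$ exists. With $\Lambda=f_t/f_\nu$, minimality gives $E_x[u^{-1}\log\{1+u(\Lambda-1)\}]\le0$ for $0<u\le1/2$. The integrand is at least $-2\log2$ and tends to $\Lambda-1$ as $u\downarrow0$. Now apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{SRlemma}
If $E_x(f_t/f_{t'})^\alpha$ is finite and continuous on $\X\times T^2$ for each $\alpha\in(0,1]$, then Assumption \ref{reg} holds with $h_x=f_0$.
\end{lemma}
\begin{proof}
The expectations of $r_t$ and $1/r_t$ are bounded by a constant $C$. So $|\log r_t|$ exceeds $u$ with probability at most $2Ce^{-u}$, which gives (b).

As $\alpha\uparrow1$, $(E_xr_t^\alpha)^{1/\alpha}$ increases to $E_xr_t$, uniformly in $(x,t)$ by Dini's theorem. Hence $E_x(r_t-r_t^\alpha)\to0$ uniformly. The function $v-v^\alpha+1-\alpha$ is non-negative on $[0,\infty)$ and exceeds $v/2$ for $v>c_\alpha:=2^{1/(1-\alpha)}$. Therefore
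\[
E_xr_t1_{\{r_t>c_\alpha\}}\le2\{E_x(r_t-r_t^\alpha)+1-\alpha\},
\]
and the $r_t$ are uniformly integrable over $(x,t)$. With $\Lambda=f_s/f_t$, uniform continuity shows that $E_x(\sqrt\Lambda-1)^2\to0$ uniformly as $|s-t|\to0$. Part (a) follows from $|r_s-r_t|\le\eta r_t+(r_s+r_t)1_{\{|\Lambda-1|>\eta\}}$, valid for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{denom}]
Given $b>0$, take $\delta$ with $\gamma(\delta)<b$. If $d(\theta,\theta^*)<\delta$, the strong law and Lemma \ref{basic}(a) give $e^{nb}L_n(\theta)\to\infty$ a.s. By Fubini's theorem, almost surely this holds for $\Pi$-almost all such $\theta$. These have positive prior mass, so $e^{nb}R_n(\Theta)\to\infty$ a.s.\ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{numer}]
For non-empty $S\subseteq T_0$, let $\nu_{i,S}$ attain $D(x_i,S)$. With the ratios $r$ formed using $h_{x_i}$, put
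\[
g_{i,S}=r_{\nu_{i,S}}(Y_i)+a,\qquad W_{i,S}=\log\{g_{i,S}/r_{\theta^*(x_i)}(Y_i)\}.
\]
The proof of Lemma \ref{basic}(a) shows that $EW_{i,S}\le-D(x_i,S)+\beta$. If $|s-t|\le\delta$ and $t\in S$, then by Lemma \ref{basic}(c)
\[
E\frac{r_s(Y_i)}{g_{i,S}}\le E_{x_i}\frac{r_t}{r_{\nu_{i,S}}}+\frac{E_{x_i}|r_s-r_t|}{a}\le1+\frac{\omega(\delta)}a .
\]
Split $A$ into disjoint Borel sets $A_\bS$, $\bS\in\B_n$, such that $\bS$ $\delta$-covers every member of $A_\bS$. Then
\begin{equation}\label{factor}
R_n(A)\le\Gamma_n\max_{\bS\in\B_n}\exp\Bigl(\sum_{i\le n}W_{i,S_i}\Bigr),\qquad
\Gamma_n=\sum_{\bS\in\B_n}\int_{A_\bS}\prod_{i\le n}\frac{r_{\theta(x_i)}(Y_i)}{g_{i,S_i}}\,d\Pi(\theta).
\end{equation}
By independence, $E\Gamma_n\le e^{n\omega(\delta)/a}$. Markov's inequality and the Borel--Cantelli lemma give $\Gamma_n\le n^2e^{n\omega(\delta)/a}$ for all large $n$, a.s. It therefore suffices to show that
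\begin{equation}\label{ulln}
\max_{\bS\in\B_n}\Bigl|n^{-1}\sum_{i\le n}(W_{i,S_i}-EW_{i,S_i})\Bigr|\to0\quad\text{a.s.}
\end{equation}

Since $a\le1$, for every $S$ we have
\[
|W_{i,S}|\le V_i:=\log2+|\log r_{\theta^*(x_i)}(Y_i)|+\sum_{t\in T_0}|\log r_t(Y_i)| .
\]
The $V_i$ satisfy the tail condition of the strong law. Split each $W_{i,S}$ according to whether $V_i\le\ell$ or $V_i>\ell$. By Hoeffding's inequality, the first parts contribute more than $u$ to \eqref{ulln} with probability at most $2|\B_n|e^{-nu^2/(2\ell^2)}$, which is summable. The second parts contribute at most
\[
n^{-1}\sum_{i\le n}\bigl(V_i1_{\{V_i>\ell\}}+EV_i1_{\{V_i>\ell\}}\bigr),
\]
whose upper limit is a.s.\ at most $2\sup_iEV_i1_{\{V_i>\ell\}}$. Letting $\ell\to\infty$ proves \eqref{ulln}.
\end{proof}

Taking $A=\Theta$, a $\delta$-net $T_0$ and the single box $(T_0,\ldots,T_0)$ in \eqref{factor} shows that $R_n(\Theta)<\infty$ a.s. It is a.s.\ positive by Fubini's theorem, so the posterior is well defined.

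We turn to the covering result. Let $V$ be a finite set with $v$ elements and let $H\subseteq V^N$. Call $I\subseteq V$ \emph{$H$-free} if $I^N\cap H=\emptyset$.

\begin{lemma}\label{container}
Let $\lambda>0$ and let $G\subseteq V$ satisfy $|H\cap G^N|\ge N\lambda v^N$. There is a family of at most $(v+1)^{N-1}$ subsets of $G$, each with at least $\lambda v$ elements, such that every $H$-free set is disjoint from one of them.
\end{lemma}
\begin{proof}
We use induction on $N$. For $N=1$, take the single set $H\cap G$. For $N>1$, let $H_u=\{u'\in V^{N-1}:(u,u')\in H\}$ and
\[
G_0=\{u\in G:|H_u\cap G^{N-1}|\ge(N-1)\lambda v^{N-1}\}.
\]
Then $N\lambda v^N\le|G_0|v^{N-1}+(N-1)\lambda v^N$, so $|G_0|\ge\lambda v$. An $H$-free set is either disjoint from $G_0$, or contains some $u\in G_0$ and is then $H_u$-free. Take $G_0$ together with the families that the induction hypothesis gives for $H_u$, $u\in G_0$. This makes at most $1+v(v+1)^{N-2}\le(v+1)^{N-1}$ sets.
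\end{proof}

\begin{proof}[Proof of Proposition \ref{cover}]
Let $V=\{1,\ldots,n\}\times T_0$, so that $v=qn$. Let $H$ consist of the tuples $((i_l,t_l))_{l\le N}$ for which no $\theta\in A$ has $|\theta(x_{i_l})-t_l|\le\delta$ for all $l$. For each $\theta\in A$, the set $I_\theta=\{(i,t)\in V:|\theta(x_i)-t|\le\delta\}$ is $H$-free and meets every $\{i\}\times T_0$.

Put $\lambda=\zeta/(Nq^N)$, so that $N\lambda v^N=\zeta n^N$. Start with the family $\{V\}$. In each round, replace every member $G$ with $|H\cap G^N|\ge\zeta n^N$ by the sets $G\setminus F$, where $F$ runs over the family of Lemma \ref{container}. Each $I_\theta$ remains contained in some member. A replacement removes at least $\lambda v$ elements, so the process stops within $\lceil1/\lambda\rceil$ rounds. It leaves at most $(v+1)^{N\lceil1/\lambda\rceil}$ sets, each with $|H\cap G^N|<\zeta n^N$.

For each final $G$ that contains some $I_\theta$, form the box with $S_i=\{t:(i,t)\in G\}$. These boxes $\delta$-cover $A$. If the list at $(i_1,\ldots,i_N)$ is not $\delta$-shattered, then $H\cap G^N$ has an element with these indices. Hence there are fewer than $\zeta n^N$ such tuples.
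\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Take $b$ with $\gamma(b)\le\zeta/3$ and partition $T$ into $q$ intervals of length at most $b$. Choose $m(\zeta)$ so that $\delta=1/m(\zeta)$ satisfies $q\gamma(\delta)\le\zeta/3$, and so that $\chi_n\le\zeta/3$ for $n\ge m(\zeta)$.

For $i\in I$, form $S_i'\subseteq S_i$ by keeping one point from each interval that $S_i$ meets. Then $|S_i'|\le q$. By Lemma \ref{basic}(a), some $\nu_i$ on $S_i'$ has $K_{x_i}(\nu_i)\le D(x_i,S_i)+\zeta/3$. For each $\sigma\in\prod_{i\in I}S_i'$, choose $\theta_\sigma\in A$ with $|\theta_\sigma(x_i)-\sigma_i|\le\delta$ for $i\in I$. Let $Q$ be the image of $\bigotimes_{i\in I}\nu_i$ under $\sigma\mapsto\theta_\sigma$.

Set $\sigma_i=\theta^*(x_i)$ for $i\notin I$, and define
\[
\lambda_i(\sigma)=\log\frac{f_{\theta_\sigma(x_i)}(Y_i)}{f_{\sigma_i}(Y_i)},\qquad
\pi_i(t)=\frac{\nu_i(t)f_t(Y_i)}{f_{\nu_i}(Y_i)}\quad(i\in I),\qquad
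\pi(\sigma)=\prod_{i\in I}\pi_i(\sigma_i).
\]
The random weights $\pi(\sigma)$ sum to one. With $X_i=\log(f_{\nu_i}/f_{\theta^*(x_i)})(Y_i)$, Jensen's inequality gives
\[
\log\int L_n\,dQ=\sum_{i\in I}X_i+\log\sum_\sigma\pi(\sigma)e^{\sum_{i\le n}\lambda_i(\sigma)}
\ge\sum_{i\in I}X_i-\sum_{i\le n}\sum_\sigma\pi(\sigma)|\lambda_i(\sigma)| .
\]
For fixed $\sigma$, both $\lambda_i(\sigma)$ and $\pi_i(\sigma_i)$ depend on $Y_i$ alone. So for $i\notin I$, independence gives $E\sum_\sigma\pi(\sigma)|\lambda_i(\sigma)|\le B$. For $i\in I$, we bound $\pi_i$ by $1$ and obtain
\[
E\sum_\sigma\pi(\sigma)|\lambda_i(\sigma)|\le\gamma(\delta)\sum_\sigma\prod_{j\in I\setminus\{i\}}E\pi_j(\sigma_j)=\gamma(\delta)|S_i'|\le\zeta/3 .
\]
Since $EX_i=-K_{x_i}(\nu_i)$, Lemma \ref{basic}(b) shows that the claim holds with
\[
\Xi=\frac{\zeta n}3+\Bigl|\sum_{i\in I}(X_i-EX_i)\Bigr|+\sum_{i\le n}\sum_\sigma\pi(\sigma)|\lambda_i(\sigma)| .\qedhere
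\]
\end{proof}

In the remaining proofs we construct probabilities $Q_1,Q_2,\ldots$ on $A$ and use the prior
\begin{equation}\label{prior}
\Pi=\tfrac12\delta_{\theta^*}+\sum_{k\ge1}2^{-k-1}Q_k,\qquad\text{for which}\qquad
\frac{\Pi_n(A)}{1-\Pi_n(A)}\ge2^{-k}\int L_n\,dQ_k\quad\text{for all }k.
\end{equation}
Here $\delta_{\theta^*}$ is a point mass, so Assumption \ref{supp} holds. We always put $n_0=0$.

\begin{proof}[Proof of the converse implications in Theorem \ref{main}]
Let $(a_j)$ be a dense sequence in $\X$, and put $u_i=a_j$ when $i$ is an odd multiple of $2^{j-1}$. The design $(u_i)$ satisfies Assumption \ref{design}.

\smallskip
\emph{Step 1: if Assumption \ref{noover} fails, then (ii) and (iii) fail.}
Let it fail for $\eta$. Put $\zeta=\eta/16$, take an integer $\ell\ge4$ with $2B/\ell\le\eta/16$, and let $n_k=m(\zeta)\ell^k$ for $k\ge1$. Let $I_k$ consist of the $i\in(n_{k-1},n_k]$ that are not multiples of $\ell$. Then $n_k-|I_k|\le2n_k/\ell$.

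Set $x_{\ell j}=u_j$ for all $j$, which ensures Assumption \ref{design}. For $i\in I_k$, let the $(x_i,S_i)$ be distinct entries of a $(1/n_k)$-shattered list of $n_k$ cells with divergences below $-\eta$. Proposition \ref{lower} gives $Q_k$ with
\[
\log\int L_{n_k}\,dQ_k\ge\eta n_k/2-\Xi_k,\qquad E\,\Xi_k\le\eta n_k/8 .
\]
Under the prior \eqref{prior}, with probability at least $1/2$ the posterior odds of $A$ at time $n_k$ are at least $2^{-k}e^{\eta n_k/4}$. This bound tends to infinity, so (iii) and (ii) fail.

\smallskip
\emph{Step 2: if Assumption \ref{sep} fails, then (ii) fails.}
Call a design \emph{near} if $x_i$ is within $1/i$ of $u_i$ for every $i$. Near designs satisfy Assumption \ref{design} uniformly: for each ball there are $\kappa>0$ and $n'$ such that, for $n\ge n'$, every near design has at least $\kappa n$ of its first $n$ points in the ball.

Given numbers $\zeta_k>0$, take any increasing integers $n_k$ with
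\begin{equation}\label{growth}
n_k\ge m(\zeta_k),\qquad\zeta_kn_k\ge Bn_{k-1}+k .
\end{equation}
The set $A$ $(1/n_k)$-shatters an $n_k$-spread list with divergences below $1/n_k$. For $i\in(n_{k-1},n_k]$ we can therefore pick, one after another, distinct entries $(x_i,S_i)$ of this list with $x_i$ within $1/n_k$ of $u_i$. This defines a near design. Proposition \ref{lower} gives $Q_k$ and $\Xi_k$. With $\Xi_k'=\Xi_k+1+k\log2$, we get from \eqref{growth}
\begin{equation}\label{tie}
2^{-k}\int L_{n_k}\,dQ_k\ge e^{-\Xi_k'},\qquad E\,\Xi_k'\le3\zeta_kn_k .
\end{equation}
Take $\zeta_k=1/k$ and the prior \eqref{prior}. Then $\Pi_{n_k}(A)\ge e^{-\Xi_k'}/2$, so $n_k^{-1}\log\Pi_{n_k}(A)\to0$ in probability and (ii) fails.

\smallskip
\emph{Step 3: under the additional hypotheses, failure of Assumption \ref{sep} also contradicts (iii).}
Choose $\varphi_j\in\Theta\setminus(A\cup\{\theta^*\})$ converging to $\theta^*$. Each $|\varphi_j-\theta^*|$ is bounded away from $0$ on some ball. By Assumption \ref{ident} there are $c_1\ge c_2\ge\cdots>0$ such that, for each $j$, $E\log L_n(\varphi_j)\le-2c_jn$ for all large $n$, uniformly over near designs. For these $n$, Lemma \ref{basic}(b) gives $P_0\{L_n(\varphi_j)>e^{-c_jn}\}\le\chi_n/c_j$.

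Repeat Step 2 with $\zeta_k=c_k/k$, taking $n_k$ so large that, besides \eqref{growth}, every near design satisfies
\[
P_0\Bigl\{\max_{j\le k}L_{n_k}(\varphi_j)>e^{-c_kn_k}\Bigr\}\le1/k .
\]
With the design now fixed, choose $v_j\in(0,2^{-j}]$ so small that
\[
P_0\{v_jL_{n_k}(\varphi_j)>2^{-j}e^{-c_kn_k}\}\le2^{-j}\quad\text{for all }k<j .
\]
Let $\Pi$ be proportional to $\sum_jv_j\delta_{\varphi_j}+\sum_k2^{-k}Q_k$. It satisfies Assumption \ref{supp}. With probability at least $1-1/k-2^{-k}$ we have $\sum_jv_jL_{n_k}(\varphi_j)\le e^{-c_kn_k}$. By \eqref{tie}, with probability at least $1-6/k$ we have $\Xi_k'\le c_kn_k/2$. When both events occur, the posterior odds of $A$ are at least $e^{c_kn_k/2}\ge e^{k^2/2}$. Thus $\Pi_{n_k}(A)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $(g_j)$ be dense in the unit ball of $C(\X)$, and let $\Phi(x)=(2^{-j}g_j(x))_{j\ge1}\in\ell_2$, so that $\|\Phi\|\le1$. We use the metric $\Delta(\mu,\mu')=\|\int\Phi\,d(\mu-\mu')\|$. Write $J=J_\mu(A)$, and let $\mu_n$ be the empirical distribution of $x_1,\ldots,x_n$.

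For the upper bound, fix $m$ and take $\delta\le1/m$ with $\gamma(\delta)\le1/m$. Apply Proposition \ref{cover} with $\zeta=1/2$ and $N>2m^2(B^2+4)$. Given $\bS\in\B_n$, draw $N$ indices independently and uniformly from $\{1,\ldots,n\}$. The resulting list is $\delta$-shattered with probability greater than $1/2$. By Chebyshev's inequality, its average divergence differs from $\bar D(\bS)$ by more than $1/m$ with probability at most $B^2m^2/N$. Likewise, its empirical distribution is farther than $1/(2m)$ from $\mu_n$ with probability at most $4m^2/N$. So some shattered list avoids both events. Once $\Delta(\mu_n,\mu)\le1/(2m)$, this list is one of those defining $J_m$, and hence $\bar D(\bS)\ge J_m-1/m$. Propositions \ref{denom} and \ref{numer} give $\limsup_nn^{-1}\log\Pi_n(A)\le-J_m+2/m$ a.s. Let $m\to\infty$ and recall that $\Pi_n(A)\le1$.

For equality, choose successively $m_k\ge\max\{k,\,m(1/k),\,kn_{k-1}\}$ and one of the lists defining $J_{m_k}$, with average divergence at most $J+1/k$. Let $N_k\ge m_k$ be its length, and put $n_k=n_{k-1}+N_k$.

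We order this list as follows. Centre the vectors $\Phi(z_l)$ at their average, so that they have norm at most $2$ and sum to $0$. At any stage, the unused vectors sum to the negative of the current partial sum. One of them therefore has non-positive inner product with the partial sum, and we take it next. The $j$th partial sum then has norm at most $2\sqrt j$.

Concatenate the ordered lists to form the design. For $n_{k-1}<n\le n_k$,
\[
n\Delta(\mu_n,\mu)\le\sum_{l<k}\frac{N_l}l+\frac{n-n_{k-1}}k+2\sqrt n=o(n),
\]
so $\mu_n\to\mu$. Proposition \ref{lower} gives $Q_k$ with
\[
\log\int L_{n_k}\,dQ_k\ge-N_k(J+1/k)-\Xi_k,\qquad E\,\Xi_k\le(1+B)n_k/k .
\]
Here $N_k/n_k\to1$ and $k/n_k\to0$, and $\Xi_k/n_k\to0$ a.s.\ along a subsequence. A probability is at least half the minimum of $1$ and its odds. Under the prior \eqref{prior} we therefore have $\limsup_nn^{-1}\log\Pi_n(A)\ge-\max\{J,0\}$ a.s.
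\end{proof}

\end{document}
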